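# Languages with Deterministic Context-Free Consistent Control Sets Need Only One Blind Counter

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistent control set of a language $L$ consists of all derivations of strings of $L$ in Takada's universal linear grammar. To accept it, a machine must recognize $L$ while receiving the input from both ends, in an order which it does not choose. We show that if this set is deterministic context-free, then $L$ is a *tally language*: membership is decided by one integer sum, taken along the unique successful path of a finite automaton. In particular, $L$ and its complement are blind one-counter languages. Conversely, every tally language has a deterministic one-counter consistent control set once its letters are annotated with regular information. Without annotation, the consistent control set is deterministic one-counter exactly when $L$ is a tally language whose two-sided quotients grow at most linearly in number. Determinism is needed: some linear language has a context-free consistent control set but is accepted by no real-time multicounter automaton.

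## 1. Introduction

A control set specifies a language by selecting derivations of a fixed grammar. Takada (1987) observed that one grammar $G^0$, which writes a string from the outside inwards, generates every linear language under a suitable regular control set. Inference of linear languages thus becomes inference of finite automata. A string has many derivations in $G^0$, however, and an ordinary membership oracle does not say which are selected. The oracle describes just one control set, the set $C(L)$ of *all* derivations of strings of $L$. Takada considered this set, left its regularity unsettled, and turned to an oracle for bracketed strings.

It is easily seen that $C(L)$ is regular only when $L$ is. Yet for Takada's own example $\{a^nba^n\}$, the set $C(L)$ is accepted by a deterministic pushdown automaton. One may therefore hope to dispense with brackets by giving the control automaton a stack. We ask which languages can be reached in this way.

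The finite-state case amounts to the biautomata of Klíma and Polák (2012), which read from both ends in any order and accept the regular languages. Figueira and Libkin (2015) and Löding and Winter (2021) studied regular sets of interleavings of two tapes. For pushdown automata, the closest results known to us concern special languages. Latteux (1979) showed that the shuffle of two non-regular languages over disjoint alphabets is not context-free. Herbst (1991) showed that a finitely generated group has a one-counter word problem exactly when it is virtually cyclic. We know of no earlier treatment of pushdown automata which must work for every two-ended reading order.

In this paper we prove that such a stack gives no more than one sum. If $C(L)$ is deterministic context-free, then $L$ is effectively a tally language (Theorem 5.1). Linearity of $L$ is not assumed. Up to regular annotation of letters the converse holds (Theorem 5.2), and for deterministic one-counter control sets we obtain a characterization without annotation (Theorem 5.3).

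The proof starts from matched pushing and popping loops, as in Stearns (1967), Valiant (1975), and Jančar and Šíma (2021). The new step is to insert many copies of such a loop and to read them from the left *between* the letters read from the right. Either this keeps the automaton from using its stack on the right-hand letters, or the loop is irrelevant and can be skipped.

Neither determinism nor, in the converse, annotation can be dropped (Section 6). We do not determine exactly which tally languages have a deterministic context-free consistent control set without annotation.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet, $\lambda$ the null string, and $w^R$ the reversal of $w$. A *two-sided quotient* of $L\subseteq\Sigma^*$ is a set $u^{-1}Lv^{-1}=\{w\mid uwv\in L\}$. Let $N_L(n)$ be the number of distinct such sets with $|uv|\le n$.

The *universal linear grammar* $G^0$ has one variable $S$. For each $a\in\Sigma$ it has the productions
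$$\ell_a:S\to aS,\qquad r_a:S\to Sa,$$
and it has the terminating productions $S\to a$ and $S\to\lambda$. The *associate word* of a derivation is its sequence of productions. Put $\Delta=\{\ell_a,r_a\mid a\in\Sigma\}$, and for $w=a_1\cdots a_m$ put
$$\ell(w)=\ell_{a_1}\cdots\ell_{a_m},\qquad r(w)=r_{a_m}\cdots r_{a_1}.$$
A word $\alpha\in\Delta^*$ derives $uSv$ exactly when it is a shuffle of $\ell(u)$ and $r(v)$. We then write $g(\alpha)=uv$.

We take a *deterministic pushdown automaton* (DPDA) in the following form. A configuration is a pair $(\delta,q)$, where $\delta\in\Gamma^*$ is the stack, with its top on the right, and $q$ is a state. There are two kinds of states.

1. In a *reading* state, the automaton reads a symbol, pushes at most one symbol, and changes state. It does not inspect the stack.
2. In a *popping* state, it removes the top symbol and changes state according to that symbol. It reads nothing.

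A configuration $(\lambda,q)$ with $q$ popping is *blocked*. No input leads from the initial configuration $(\lambda,q_0)$ to a blocked one. The input is accepted if the reading state reached after it is final.

To obtain this form, start from the usual normal form in which all input is read, the bottom marker is never erased, and $\lambda$-moves only pop. Keep a bounded top portion of the stack in the finite control, and code pushed strings as single symbols.

A computation is allowed to stop in a popping state. It remains a computation when a fixed string is placed beneath all its stacks.

A subset of $\mathbb Z^d$ is *semilinear* if it is a finite union of sets $b+\mathbb Np_1+\cdots+\mathbb Np_k$. We use three known facts.

- **(F1)** In a pushdown system, the configurations reachable from a regular set of configurations form an effectively regular set. So do the configurations from which such a set is reachable (Büchi, 1964).
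- **(F2)** The image of a context-free language under a homomorphism into $\mathbb Z^d$ is effectively semilinear (Parikh, 1966).
- **(F3)** The semilinear sets are those definable in Presburger arithmetic (Ginsburg and Spanier, 1966). The union can be taken disjoint, with linearly independent periods $p_i$ in each part (Eilenberg and Schützenberger, 1969). Hence a Presburger function consists of finitely many affine pieces.

## 3. Consistent Control Sets and Tally Languages

DEFINITION. The *consistent control set* $C(L)$ is the set of associate words of all derivations in $G^0$ of strings of $L$. We also put
$$W(L)=\{\alpha\in\Delta^*\mid g(\alpha)\in L\}.$$

The set $W(L)$ is the right quotient of $C(L)$ by the production $S\to\lambda$. Conversely, an automaton for $W(L)$ gives one for $C(L)$: it treats a last production $S\to a$ as $\ell_a$, and ignores a last production $S\to\lambda$. So one of these sets is regular, deterministic context-free, or context-free exactly when the other is.

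**Proposition 3.1.** *The words of $\Delta^*$ of length at most $n$ reach exactly $N_L(n)$ states of the minimal automaton of $C(L)$. The set $C(L)$ is regular if and only if $L$ is regular.*

*Proof.* If $\alpha$ derives $uSv$, then $\alpha^{-1}C(L)=C(u^{-1}Lv^{-1})$. Distinct languages have distinct consistent control sets. Finally, $L$ has finitely many two-sided quotients exactly when it is regular. ∎

This is essentially the canonical biautomaton of Klíma and Polák. It shows that an unambiguous grammar need not have a regular consistent control set, contrary to what Proposition 4.1 of Takada (1987) suggests.

DEFINITION. A *weighted automaton* is a nondeterministic finite automaton with one initial state, an integer weight on each transition, and a semilinear set $E_f\subseteq\mathbb Z$ for each final state $f$. It may have $\lambda$-moves. A path from the initial state to a final state $f$ is *successful*. Its *verdict* is 1 if the sum of its weights lies in $E_f$, and 0 otherwise.

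A *tally automaton* is a weighted automaton without $\lambda$-moves in which every string labels exactly one successful path. The strings with verdict 1 form a *tally language*.

Tally automata are a one-dimensional, integer-valued version of the unambiguous constrained automata of Cadilhac, Finkel and McKenzie (2013). Tally languages are closed under complement. They are blind one-counter languages in the sense of Greibach (1978), since a machine can subtract a guessed element of $E_f$ at the end and accept at zero.

*Example.* For $\{a^nba^n\mid n\ge0\}$, give $a$ the weight $1$ before the first $b$ and $-1$ after it. Take $E_f=\{0\}$ if exactly one $b$ was read, and $E_f=\emptyset$ otherwise.

The next lemma is the standard lexicographic uniformization.

**Lemma 3.2.** *Suppose that every string $w$ labels a successful path of a weighted automaton, and that each such path has verdict 1 exactly when $w\in L$. Then one can construct a tally automaton for $L$.*

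*Proof.* For each pair of states joined by a $\lambda$-path, fix one such path and merge it with the following letter transitions. Make a state final if it has a $\lambda$-path to a final state $f$. Fix one such path and shift $E_f$ to account for its weight. Every string still has a successful path, and all verdicts remain correct.

Now order the transitions. The successful paths which have a lexicographically smaller successful path with the same label form a regular set. Hence so do the remaining ones. A deterministic automaton for these, with the original labels, weights and final sets, is a tally automaton. ∎

DEFINITION. An *annotation* of $L$ is a language $R\cap h^{-1}(L)$, where $R$ is regular and $h$ is a letter-to-letter homomorphism mapping $R$ bijectively onto $\Sigma^*$.

**Proposition 3.3.** *Every tally language has an annotation whose consistent control set is a deterministic one-counter language.*

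*Proof.* Let $R$ be the set of successful paths, and let $h$ send a transition to its label. On reading $\alpha$, the finite control checks that $g(\alpha)\in R$, using Proposition 3.1. It also remembers the last letter of $g(\alpha)$, which gives the final state $f$. The sum of the weights does not depend on the reading order. Keep its absolute value in the counter, and its sign and a suitable residue in the finite control. Membership in $E_f$ can then be tested. ∎

Take a tally automaton with $m$ states, each lying on a successful path. For a pair $(u,v)$ and a state $p$, at most one path labelled $u$ leads from the initial state to $p$. At most one path labelled $v$ leads from $p$ to a final state. The *profile* of $(u,v)$ has two parts:

- a finite part, recording which of these paths exist and where they end;
- a vector in $\mathbb Z^{2m}$, recording their weights, with 0 for missing paths.

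The profile determines $u^{-1}Lv^{-1}$, and its entries are $O(|uv|)$. This gives the following bound.

**Proposition 3.4.** *If $L$ is a tally language, then $N_L(n)$ is bounded by a polynomial in $n$.*

## 4. Analysis of a Deterministic Control Automaton

Throughout this section, $P$ is a DPDA accepting $W(L)$.

### 4.1 Loops

Write $c\leadsto c'$ if some computation with an input of the form $\ell(w)$ leads from $c$ to $c'$. Call $c$ *reachable* if $(\lambda,q_0)\leadsto c$. Put $V(\delta,q,z)=1$ if $P$ accepts $\ell(z)$ from $(\delta,q)$, and $V(\delta,q,z)=0$ otherwise.

For $\gamma\in\Gamma^*$, let $e_\gamma$ be the partial map on states such that $e_\gamma(q)=q'$ when popping moves alone lead from $(\gamma,q)$ to $(\lambda,q')$. Then $e_{\gamma\gamma'}=e_\gamma\circ e_{\gamma'}$.

DEFINITION. A nonempty $\gamma\in\Gamma^*$ is a *loop of type* $(p,q,e)$ if $e_\gamma=e=e\circ e$ and
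$$(\lambda,p)\leadsto(\gamma,p),\qquad(\lambda,p)\leadsto(\lambda,q),\qquad(\gamma,q)\leadsto(\lambda,q).$$

We consider only types which have a loop. There are finitely many, and by (F1) the loops of each type form a regular set. For each type fix one loop $\gamma$, and strings $x,t,y$ whose readings $\ell(x),\ell(t),\ell(y)$ give the three computations above. Note that $x\ne\lambda$.

If $\ell(u)$ leads from the initial configuration to $(\delta,p)$, then for all $k,n\ge0$ and all $z$,
$$V(\delta\gamma^k,q,z)=1\iff u\,x^{k+n}\,t\,y^n\,z\in L.\tag{1}$$
Since $P$ accepts $W(L)$, the right side can be evaluated in any reading order.

### 4.2 Dead suffixes

Fix a type $\tau=(p,q,e)$ with its $\gamma,x,t,y$. The *left feed* is the infinite word $\ell(x)\ell(x)\cdots$. Its *phase* is the number of symbols read from it, modulo $|x|$.

A pair $s=(q',i)$ of a state and a phase is *safe* if $P$, started in $(\lambda,q')$ on the left feed from phase $i$, is never blocked. The pair $(p,0)$ is safe.

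For $a\in\Sigma$, an *$a$-step* from $(q',i)$ to $(q'',i')$ is a computation from $(\lambda,q')$ to some $(\theta,q'')$ with the following input. It is a finite part of the left feed, running from phase $i$ to phase $i'$, with one symbol $r_a$ inserted. For every safe $s$ and every $a$, fix an $a$-step from $s$ to a safe pair, if there is one.

DEFINITION. Given $z\in\Sigma^*$, start from $(p,0)$ and follow the fixed steps for the letters of $z$, from the last letter to the first. We call $z$ *live* for $\tau$ if $y\neq\lambda$ and all these steps exist. Otherwise $z$ is *dead* for $\tau$.

The live strings form a regular set.

**Lemma 4.1.** *If $z$ is dead for $\tau$, then there is $d\ge1$ such that*
$$V(\delta\gamma^k,q,z)=V(\delta\gamma^{k+d},q,z)$$
*for all $k\ge0$ and all $\delta$ with $(\delta,p)$ reachable.*

*Proof.* If $y=\lambda$, then (1) gives the assertion with $d=1$. Otherwise $z=z'az''$, where the steps for $z''$ lead to a safe pair $s$ which has no $a$-step to a safe pair.

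For $m\ge0$, run $P$ from $s$ with empty stack on $m$ symbols of the left feed, then on $r_a$, and then on the rest of the feed. Since $s$ is safe, $r_a$ is read. Suppose this run is never blocked. Among the moments after $r_a$ has been read, take one at which the stack height is least. The current pair is then safe, so we have an $a$-step to a safe pair, a contradiction.

Thus, for every $m$, the run is blocked after reading $r_a$ and at least $m$ symbols of the feed. Two of these runs are blocked in the same state and phase, after different numbers of feed symbols.

Let $\ell(u)$ lead to $(\delta,p)$. Precede both runs by $\ell(u)$ and the steps for $z''$, and follow both by the rest of the current copy of $\ell(x)$. We obtain two inputs which lead $P$ from the initial configuration to the same configuration. They derive
$$ux^NSaz''\quad\text{and}\quad ux^{N+d}Saz'',$$
where $N$ and $d\ge1$ do not depend on $u$. Hence, for every $w$,
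$$ux^Nwaz''\in L\iff ux^{N+d}waz''\in L.$$
Take $w=x^kty^Nz'$ and apply (1) with $n=N$. ∎

**Lemma 4.2.** *Let $z$ be dead for $\tau$, let $(\delta,p)$ be reachable, and let $\gamma'$ be any loop of type $\tau$. Then*
$$V(\delta\gamma',q,z)=V(\delta,q,z).$$

*Proof.* The configuration $(\delta\gamma',p)$ is also reachable. Let $k>|z|$ be a multiple of $d$. By Lemma 4.1, it suffices to compare the runs on $\ell(z)$ from $(\delta\gamma'\gamma^k,q)$ and from $(\delta\gamma^k,q)$.

They make the same moves until all of $\gamma^k$ has been removed. If this never happens, they give the same answer.

If it does happen, then, since $k>|z|$, some copy of $\gamma$ is exposed and then removed with no reading move in between. The resulting state $q'$ lies in the image of $e$. By idempotency, $e(q')=q'$. So all lower copies of $\gamma$, and also $\gamma'$, are removed without reading. Both runs arrive at $(\delta,q')$ with the same unread input. ∎

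### 4.3 Live suffixes

**Lemma 4.3.** *For each type $\tau=(p,q,e)$ there is a weighted automaton $T_\tau$ with the following property. If $(\delta,p)$ is reachable and $z$ is live for $\tau$, then $\delta\diamond z$ labels a successful path, and every such path has verdict $V(\delta,q,z)$. Here $\diamond$ is a separator.*

*Proof.* We may assume $y\ne\lambda$. Let $\ell(u)$ lead to $(\delta,p)$. Besides the left feed we use the *right feed* $r(y)r(y)\cdots$, with its own phase. The *weight* of a computation is the number of copies of $\ell(x)$ completed in the left feed, minus the number of copies of $r(y)$ completed in the right feed.

Consider triples $s=(q',i,j)$ of a state and two phases. Call $s$ *settled* if no shuffle of the next symbols of the two feeds leads from $(\lambda,q')$ to a blocked configuration. For each unsettled $s$, fix one computation which does lead to a blocked configuration. Performed above a stack symbol $Z$ and followed by a popping move, it removes exactly $Z$. The new triple and the weight depend only on $s$ and $Z$.

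We continue from $(\delta,p)$ in three stages.

1. Perform the steps for $z$. They read $r(z)$ and part of the left feed. No step touches the stack beneath it. So the stack becomes $\delta\,\theta(z)$, where $\theta(z)$ is the concatenation of the strings pushed by the steps.
2. Start the right feed at phase 0. While the current triple is unsettled, remove one stack symbol as described above. Since $P$ is never blocked, we reach a settled triple $s=(q',i,j)$. Let $\beta$ be the remaining stack, and let $n$ be the total weight so far.
3. Read a word $\kappa(s,n)$ and then $\ell(t)$. The word $\kappa(s,n)$ first finishes any copies in progress in the two feeds. It then reads whole copies from just one feed, so that its own weight is $-n$.

The total weight is zero. The whole input, including $\ell(u)$, therefore generates $ux^Nty^Nz$ for some $N$. By (1), $V(\delta,q,z)=1$ exactly when $n$ belongs to
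$$E(s,\beta)=\{n'\in\mathbb Z\mid P\text{ accepts }\kappa(s,n')\,\ell(t)\text{ from }(\beta,q')\}.$$
This set is semilinear, by (F2) applied once for each feed.

Since $s$ is settled, $\kappa(s,n')$ does not touch $\beta$. If $P$ touches $\beta$ afterwards, it first does so in some state $q''$ with unread input $\ell(t')$, where $t'$ is a suffix of $t$. Its answer is then $V(\beta,q'',t')$. So $E(s,\beta)$ depends only on $s$ and on the finitely many values $V(\beta,q'',t')$. By (F1), each of these is a regular property of $\beta$.

It follows that a deterministic finite automaton $D$ with weights, reading $\delta\,\theta(z)$ from the top, produces the weight of stage 2. Its last state determines $E(s,\beta)$.

The automaton $T_\tau$ guesses this last state and follows the run of $D$ backwards while reading $\delta$. This leaves it with a guess of the state in which $D$ enters $\delta$. It then reads $z$ from left to right and guesses the steps of stage 1 in reverse order. These supply $\theta(z)$ from the top, so $T_\tau$ can run $D$ forwards on it.

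At the end, $T_\tau$ checks that the steps began at $(p,0)$ and that the two parts of the run of $D$ meet. It adds the weights of the steps and of $D$, and uses $E(s,\beta)$ as its final set. ∎

### 4.4 Runs with jumps

A *situation* is a triple $(\delta,q,z)$, meaning that $P$ is in $(\delta,q)$ and has still to read $\ell(z)$. Besides the ordinary moves we allow a *jump*
$$(\delta\gamma',q,z)\longrightarrow(\delta,q,z)$$
whenever $\gamma'$ is a loop of some type $\tau=(p,q,e)$, the configuration $(\delta,p)$ is reachable, and $z$ is dead for $\tau$. Ordinary moves preserve $V$. By Lemma 4.2, so do jumps.

A situation $(\delta,q,z)$ is *terminal* in either of two cases:

- **(a)** $z=\lambda$ and $q$ is a reading state;
- **(b)** for some type $\tau=(p,q,e)$, the configuration $(\delta,p)$ is reachable and $z$ is live for $\tau$.

A run has *depth at most $B$* if, for each moment, at most $B$ later moves remove symbols which are on the stack at that moment. A jump counts as one move.

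**Lemma 4.4.** *There is a constant $B$, computable from $P$, such that for every $w$ some run of depth at most $B$ leads from $(\lambda,q_0,w)$ to a terminal situation.*

*Proof.* Stop at the first terminal situation. Until then, make a longest possible jump if there is a jump, and the ordinary move otherwise.

Every jump can be imitated by an ordinary computation $(\gamma',q)\leadsto(\lambda,q)$ above $\delta$, on some other input. Hence a part of our run which does not remove a stack prefix $\beta$ gives an ordinary computation above $\beta$. In particular the run is never blocked. Each move shortens the input, or shortens the stack without changing the input. So the run ends.

Fix a moment, with stack $\delta$. Suppose $M$ later moves remove symbols of $\delta$. They leave the configurations $(\delta_1,q_1),\dots,(\delta_M,q_M)$, where the $\delta_i$ are successively shorter proper prefixes of $\delta$. Let $p_i$ be the state from which the symbol of $\delta$ just above $\delta_i$ was pushed. Then $(\delta_i,p_i)$ occurs in the run, and so is reachable.

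For $i<j$, write $\delta_i=\delta_j\gamma_{ij}$. Colour the pair $(i,j)$ with $(p_i,q_i,p_j,q_j,e_{\gamma_{ij}})$. By Ramsey's theorem, if $M$ exceeds a computable constant $B$, then some $i<j<k$ have all three pairs of one colour. Thus
$$p_i=p_j=p_k=p,\qquad q_i=q_j=q_k=q,$$
and $e=e_{\gamma_{ik}}$ is idempotent.

The run passes in turn through
$$(\delta_k,p),\quad(\delta_i,p),\quad(\delta_i,q),\quad(\delta_k,q).$$
It keeps $\delta_k$ throughout, and keeps $\delta_i$ between the middle two configurations. Hence $\gamma_{ik}$ is a loop of type $\tau=(p,q,e)$.

The run did not stop at $(\delta_i,q)$, so the unread suffix there is dead for $\tau$. A jump to $\delta_k$ was therefore available. Since a longest jump was made, $|\delta_{i+1}|\le|\delta_k|$. This contradicts $i+1<k$. Hence $M\le B$. ∎

## 5. Representation Theorems and Effectiveness

**THEOREM 5.1.** *If $C(L)$ is deterministic context-free, then $L$ is a tally language. A tally automaton for $L$ can be computed from a DPDA for $C(L)$.*

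*Proof.* We construct a weighted automaton $T$ which guesses a run as in Lemma 4.4.

In such a run, call the symbols which are never removed the *base*. Divide the other stack symbols into *groups*, according to the move which will remove them. At each moment the stack consists of base symbols followed by at most $B$ contiguous groups.

Let $\mu$ be a homomorphism from $\Gamma^*$ to a finite monoid which recognizes the following regular sets:

- the loops of each type;
- the set $\{\delta\mid(\delta,p)\text{ is reachable}\}$, for each state $p$;
- the singleton $\{Z\}$, for each $Z\in\Gamma$.

The automaton $T$ stores the state of $P$ and the $\mu$-images of the base and of at most $B$ groups. At a push, it guesses whether the symbol starts a new group or joins the uppermost existing part, which may be the base. At a pop or a jump, it discards the top group. The stored images tell it whether that group is a single symbol or a loop of the required type, and whether the reachability condition holds.

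Conditions on the unread suffix are regular. To check them, $T$ guesses and verifies the run of a deterministic automaton reading the input from right to left.

At the start, $T$ guesses the kind of terminal situation, and in case (b) the type $\tau$. It ends the simulation only in a terminal situation of that kind in which no group remains. In case (a), its final set is $\mathbb Z$ or $\emptyset$, according as the state of $P$ is final or not. In case (b), it passes each base symbol to $T_\tau$ when that symbol is pushed, and then passes $\diamond$ and the unread suffix. It takes its weights and final sets from $T_\tau$.

By Lemmas 4.3 and 4.4, every $w$ labels a successful path. Each successful path describes a run, along which $V$ is constant. By Lemma 4.3 in case (b), and directly in case (a), its verdict is $V(\lambda,q_0,w)$. This is 1 exactly when $w\in L$. Lemma 3.2 now gives a tally automaton.

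For effectiveness, note that loops, safe pairs, steps and settled triples are defined by reachability in the product of $P$ with a finite control. These conditions are decidable by (F1), and witnesses can be found by search. The final sets are computed by (F2). ∎

**THEOREM 5.2.** *For any language $L$, the following are equivalent.*

1. *$L$ is a tally language.*
2. *Some annotation of $L$ has a deterministic one-counter consistent control set.*
3. *Some annotation of $L$ has a deterministic context-free consistent control set.*

*Proof.* Proposition 3.3 shows that 1 implies 2, and 2 plainly implies 3. Assume 3. By Theorem 5.1, the annotation $R\cap h^{-1}(L)$ has a tally automaton. Take its product with a deterministic automaton for $R$, and apply $h$ to the labels. Since $h$ is a bijection from $R$ onto $\Sigma^*$, the result is a tally automaton for $L$. ∎

**THEOREM 5.3.** *The set $C(L)$ is accepted by a deterministic one-counter automaton, with $\lambda$-moves allowed, if and only if $L$ is a tally language and $N_L(n)=O(n)$.*

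*Proof.* Such an automaton has $O(n)$ possible configurations just after reading a word of length at most $n$. Necessity thus follows from Proposition 3.1 and Theorem 5.1.

For sufficiency we use profiles. Reading a symbol of $\Delta$ updates the finite part deterministically. Each new entry of the vector is a constant plus at most one old entry. So, for a fixed finite part, any word of $\Delta^*$ acts by an affine map whose matrix has entries in $\{0,1\}$, with at most one 1 in each row. There are only finitely many such matrices.

The set of pairs consisting of $|uv|$ and the profile of $(u,v)$ is semilinear. This follows from (F2), applied to tuples of paths with a common label. Likewise, it is a Presburger condition that two profiles define different quotients: it says that two paths with a common label complete them with different verdicts.

For each quotient choose the lexicographically least pair representing it. The chosen pairs form a semilinear set, and only $O(n)$ of them have first coordinate at most $n$. By (F3), this set is a disjoint union of finitely many points and rays $b+\mathbb Np$. We may therefore name each quotient by a pair $(i,m)$, where $i$ ranges over a finite set and $m\in\mathbb N$ is the position on the ray.

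The map from profiles to names is Presburger. Hence there are a threshold and a modulus with the following property. For $m$ above the threshold and in a given residue class, acceptance of $(i,m)$ is constant, and each symbol of $\Delta$ acts by a rule
$$(i,m)\mapsto(i',\,cm+c'),\qquad c,c'\in\mathbb Q,\quad c\ge0.$$

Consider a sequence of such moves, all with $c>0$. The same rules apply to an infinite arithmetic progression of starting values. So the product of the factors $c$ is the slope of the composite map on that progression. This slope is obtained by applying one of the finitely many matrices above, and then the linear part of an affine piece of the naming map, to the period of a ray. Therefore only finitely many products $\sigma$ occur.

Our automaton stores $m$ as $\sigma k+\rho$, where $k$ is the counter and $0\le\rho<\sigma$. The number $\rho$ has bounded denominator. The finite control holds $i$, $\sigma$, $\rho$ and a suitable residue of $k$.

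A rule with $c>0$ replaces $\sigma$ by $c\sigma$ and changes $k$ by a bounded amount. If $c=0$ or $m$ is not above the threshold, the next value of $m$ is bounded. The automaton then empties the counter and starts again with $\sigma=1$. Comparison with the threshold takes boundedly many decrements and zero tests. This accepts $W(L)$, and hence gives an automaton for $C(L)$. ∎

**Corollary 5.4.** *Let $C(L)$ be accepted by a given DPDA.*

1. *Both $L$ and its complement are blind one-counter languages, and $N_L(n)$ is polynomially bounded.*
2. *For any context-free grammar $H$, it is decidable whether $L(H)\subseteq L$ and whether $L(H)\cap L=\emptyset$.*

*Proof.* Part 1 follows from Theorem 5.1 and Section 3. For part 2, compute a tally automaton for $L$. Its successful paths which end in $f$ and have labels in $L(H)$ form a context-free language. By (F2), their weights form a computable semilinear set, which we compare with $E_f$. ∎

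Thus, whenever a deterministic stack makes the brackets unnecessary in this way, the strings of $L$ up to length $n$ already have a deterministic finite automaton of size polynomial in $n$. Even the linear language $\{w\#w^R\mid w\in\{0,1\}^*\}$ is excluded, since it has exponentially many quotients.

## 6. Limits of the Representation

The first example shows that annotation cannot be omitted from Theorem 5.2.

*Example.* The linear language $\{a^nb^nc\mid n\ge0\}\cup\{a^nb^{2n}d\mid n\ge0\}$ is a tally language, since the automaton may guess the last letter. It is well known not to be deterministic context-free. Since $L=\ell^{-1}(W(L))$, neither is its consistent control set.

The second example shows that the control automaton may need a real stack, although the language needs only one sum. It also shows that the degree of the polynomial in Corollary 5.4 is unbounded.

*Example.* Let $|s|_a$ be the number of occurrences of $a$ in $s$. Consider the linear language
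$$L_d=\{s\,b_i^{\,n}\mid s\in\{a_1,\dots,a_d\}^*,\ 1\le i\le d,\ n=|s|_{a_i}\ge1\}.$$
A DPDA for $W(L_d)$ checks the regular form of the string in its finite control. Until some $b_i$ is read, a correct input contains only symbols $\ell_{a_j}$, and the automaton pushes them. From then on it uses the stack as a signed counter for $a_i$ against $b_i$, and discards the other $a_j$ whenever they are read or exposed.

Strings $s$ with different letter counts have different left quotients, so $N_{L_d}(n)=\Omega(n^d)$. By Theorem 5.3, $C(L_d)$ is not a deterministic one-counter language when $d\ge2$.

Finally, Theorem 5.1 fails for nondeterministic control automata.

**Proposition 6.1.** *There is a linear language $L$ such that $C(L)$ is context-free, but $L$ is neither a tally language nor accepted by a nondeterministic real-time multicounter automaton.*

*Proof.* Let $v,w$ range over $\{0,1\}^*$, and put
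$$D=\{v\#w\mid v\ne w\},\qquad L=D\cup\{v\#w\mid v=v^R\}.$$
A string $v\#w$ is in $D$ if the lengths of $v$ and $w$ differ, or if two letters at equal distances from their beginnings differ. Each condition is linear, as is the condition $v=v^R$. So $L$ is linear.

Each condition for $D$ can also be checked by guessing a path in a weighted automaton and testing its sum. A pushdown automaton can guess such a path from both ends and keep the sum on its stack. Hence $W(D)$ is context-free.

Observe that also $L=D\cup\{v\#w\mid w=w^R\}$. In any reading of $v\#w$, either $\ell_\#$ occurs and all of $v$ is read from the left, or $r_\#$ occurs and all of $w$ is read from the right. A pushdown automaton guesses which is the case. It tests that half for being a palindrome, and uses no stack for the other symbols. Together with $W(D)$, this shows that $W(L)$ is context-free.

Suppose a real-time multicounter automaton accepts $L$. For each $x\in\{0,1\}^n$, choose an accepting computation on $xx^R\#xx^R$. Record its configurations after $x$, after $xx^R\#$, and after $xx^R\#x$. There are only polynomially many such triples, so for large $n$ two distinct strings $x,y$ have the same triple.

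Splicing the two computations gives an accepting computation on $xy^R\#xy^R$. This string is not in $L$, a contradiction. The same argument applies to a tally automaton, with a state and a partial sum as configuration. ∎

We leave open whether Theorem 5.1 extends to unambiguous context-free control sets.
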